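# Learning a Minimal Markov Network of Any Probabilistic Model from Few Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang and Wong stated that a greedy search, adding one link at a time, turns every probabilistic model into a chordal independence map that reproduces the model exactly. The statement is false as it stands. The best method known to us that works for all models is backward selection, which needs a quadratic number of tests even for a sparse network.

We give a deterministic algorithm that, for every model over $n$ variables, returns a *minimal* chordal independence map that reproduces the model. If the result has $m$ links, the algorithm evaluates $O(n+m\log(n^2/m))$ entropies. The same bound holds for finding a minimal network within any prescribed cross-entropy of the model. Neither positivity nor faithfulness is assumed.

For $m\ge n$ the bound is optimal up to a constant factor for independence tests, and up to the logarithmic factor for entropies. Minimality among all undirected graphs, by contrast, requires exponentially many entropies. We also show that an arbitrarily small random perturbation makes the original greedy search correct for every model.

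**Keywords:** Markov networks, structure learning, chordal graphs, minimal independence maps, query complexity.

## 1 Introduction

A chordal Markov network summarizes a joint distribution by its marginals on the cliques of a graph. Xiang and Wong [20] build such a network from the empty graph, repeatedly adding the link that lowers the entropy most while keeping the graph chordal. We call this the *single-link search*. Their main result, Theorem 8 of [20], asserts that on every probabilistic model (PM) this $O(n^4)$ search ends with an independence map (I-map) and the exact distribution. It does not claim minimality.

The assertion fails on parity-like models, as Xiang, Wong and Cercone later showed [21]. Subsequent guarantees for greedy search restrict the model [1, 5, 22]. For an arbitrary PM one can instead start from the complete graph and test links for deletion one at a time [7, 19]. This takes $\Theta(n^2)$ tests even when the answer is a tree.

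In this paper we obtain the conclusion of Xiang and Wong for every PM, together with minimality and a prescribed error tolerance. The number of entropies evaluated is nearly linear in the size of the learned graph (Theorem 7), and is nearly the least possible.

Some of these entropies concern large sets of variables, which is unavoidable if the model is read as it is. If the model may be slightly reweighted, the single-link search itself becomes correct for every PM (Theorem 11).

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 proves its correctness and bounds its cost. Section 5 gives the lower bounds. Section 6 repairs the single-link search, and Section 7 discusses earlier work.

## 2 Background and Terminology

Let $M$ be a PM over a set $N$ of $n\ge2$ variables, each with finitely many values. Its joint distribution $P_M$ may have zeros. We write $H(X)$ for the entropy in bits of $X\subseteq N$, and put

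$$I(X;Y|Z)=H(XZ)+H(YZ)-H(XYZ)-H(Z).$$

This quantity is nonnegative, and it vanishes iff $X$ and $Y$ are independent given $Z$. An *independence test* asks whether it vanishes.

All graphs are undirected and have node set $N$. A graph is an *I-map* of $M$ if $I(X;Y|Z)=0$ whenever $Z$ separates $X$ from $Y$. It suffices to check this when $X,Y,Z$ partition $N$. A set of nodes is *complete* if they are pairwise linked. A graph is *chordal* if it has no chordless cycle of length four or more.

Let $G$ be chordal, with cliques $C_i$ and junction-forest sepsets $S_j$. The *projected distribution* of $M$ on $G$ is $P_G=\prod_iP_M(C_i)/\prod_jP_M(S_j)$, with $0/0=0$. The pair $(G,P_G)$ is a *Markov network* of $M$. Its Kullback–Leibler cross-entropy is

$$D(G)=KL(P_M\|P_G)=\sum_iH(C_i)-\sum_jH(S_j)-H(N).$$

We use four standard facts about a chordal graph $G$ [6, 8, 12]. None requires positivity.

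- **(F1)** $D(G)=0$ iff $P_G=P_M$ iff $G$ is an I-map of $M$.
- **(F2)** Let $uv$ be a link and $Z$ the set of common neighbours of its ends. Then $G-uv$ is chordal iff $Z$ is complete, and in that case $D(G-uv)=D(G)+I(u;v|Z)$.
- **(F3)** Every chordal subgraph $G'$ of $G$ can be reached by deleting one link at a time through chordal graphs. Hence $D(G')\ge D(G)$.
- **(F4)** Let $S$ be a minimal set separating $u$ from $v$. Each of the components of $G-S$ containing $u$ and $v$ has a node adjacent to all of $S$.

Fix a tolerance $\epsilon\ge0$. A graph is *admissible* if it is chordal and $D(G)\le\epsilon$. It is *minimal* if it is admissible and no proper subgraph is. For $\epsilon=0$, the minimal graphs are the minimal chordal I-maps.

## 3 The Learning Algorithm

The algorithm keeps an admissible graph $G$, initially complete, together with the number $D(G)$. It deletes links in batches, using one test for a whole batch.

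Given a set $Y$ and a list $x_1,\dots,x_p$, put $X_j=\{x_1,\dots,x_j\}$. Let $G_j$ be $G$ without the links between $Y$ and $X_j$. The operation $\mathrm{Cut}(Y;x_1,\dots,x_p)$ finds the largest $j$ with $D(G_j)\le\epsilon$, replaces $G$ by $G_j$, and returns $j$. It tries $j=p$ first. If that fails, it tries $j=1,2,4,\dots$ and then bisects, as in [2]. We will see that each trial needs one conditional mutual information, and hence four entropies.

Deleting one link can make others deletable, so the difficulty is to reach a minimal graph with few batches. The procedure Refine$(K,L,U)$ settles all links between a complete set $K$ and its subset $L$. The nodes of $U$ are already known to need their links to all of $L$. The procedure searches through $L$, keeping a set $A$ of active nodes and a set $R\subseteq A$ of nodes not yet reached. It then recurses on the groups of nodes it reached, in reverse order.

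**Algorithm 1**

```
Input: a PM M over N and a tolerance ε ≥ 0.
begin
  G := the complete graph on N;  Refine(N, N, ∅);
  return G and P_G;
end

Refine(K, L, U):
  mark each link between K and L whose ends have
      a common neighbour outside K;
  A := K;  R := L;  create an empty stack;
  while R ≠ ∅ do
    X := A \ (R ∪ U);
    if X contains a node v of L, then Expand(v);
    else if some v in X has a marked link into R, then Expand(v);
    else
      list X as x_1, ..., x_p;
      j := Cut(R; x_1, ..., x_p);  A := A \ {x_1, ..., x_j};
      if j < p, then Expand(x_{j+1});
      else remove one node from R and call it a root;
  while the stack is not empty do
    pop (K', L', U');  Refine(K', L', U');

Expand(v):      (uses A, R, U and the stack of its caller)
  list the nodes of R whose link to v is unmarked;
  while the list is not empty do
    j := Cut({v}; the list);
    drop the first j+1 entries (all of them, if there are only j);
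  L' := the nodes of R still adjacent to v;
  R := R \ L';
  if L' ≠ ∅, then push (A \ R, L', U ∪ {v});
  A := A \ {v};
```

In Expand, we say that $v$ *adopts* the nodes of $L'$.

As an example, let $a,b$ be independent fair bits and let $c=d=a\oplus b$. The single-link search adds $cd$ and stops, with cross-entropy 1. Linking the pairs that are dependent given all other variables also fails, since it produces only $ab$. Table 1 shows a run of Algorithm 1 with $\epsilon=0$. The result is the triangle $abd$ together with the link $cd$.

| Node expanded | Test | Effect |
|---|---|---|
| $a$ | $I(a;bcd)=1$ | none |
| $a$ | $I(a;b\mid cd)=1$ | keep $ab$ |
| $a$ | $I(a;cd\mid b)=1$ | none |
| $a$ | $I(a;c\mid bd)=0$ | delete $ac$, keep $ad$ |
| $b$ | $I(b;c\mid d)=0$ | delete $bc$ |
| $d$ | $I(d;c)=1$ | keep $cd$ |
| $b$, in a recursive call | $I(b;d\mid a)=1$ | keep $bd$ |

Table 1: The tests made on the example.

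## 4 I-mapness and Minimality of the Algorithm

At any moment of the run, call a link *necessary* if it belongs to every admissible subgraph of the current $G$. Since $G$ only shrinks, a necessary link stays necessary. We will show that $G$ remains admissible and that all its links are necessary at the end. We then count the tests.

Lemma 2 gives the price of a batch of deletions.

**Lemma 2** *Let $G$ be chordal, and let $B$ be a complete set containing the disjoint sets $Y$ and $X_p$. Suppose that the ends of each link between $Y$ and $X_p$ have all their common neighbours in $B$. Then every $G_j$ is chordal, and*

$$D(G_j)=D(G)+I\bigl(X_j;Y\mid B\setminus(X_j\cup Y)\bigr).$$

Proof:

Write $Y=\{y_1,\dots,y_s\}$, and delete the links $x_iy_l$ in lexicographic order of $(i,l)$. When $x_iy_l$ is deleted, the common neighbours of its ends form the set

$$Z_{il}=B\setminus\{x_1,\dots,x_i,y_1,\dots,y_l\}.$$

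This set is complete, because every link deleted so far has an end in $X_i$. By (F2), the graph stays chordal and $D$ grows by $I(x_i;y_l|Z_{il})$. Summing over $l$ and then over $i\le j$, the chain rule gives the formula. □

Proposition 3 shows that Lemma 2 covers every Cut made in the first loop of Refine.

**Proposition 3** *Suppose that $G$ is admissible, $K$ is complete, and $L,U$ are disjoint subsets of $K$. Between iterations of the first loop of Refine$(K,L,U)$, the set $A$ is complete and contains $R\cup U$, and no link joins $K\setminus A$ to $R$. Every Cut in this loop satisfies the hypothesis of Lemma 2, the graph stays admissible, and the loop ends.*

Proof:

The claims about $A$ hold initially. Suppose they hold at the start of an iteration. A common neighbour of the ends of an unmarked link between $A$ and $R$ lies in $K$ and has a link into $R$. Hence it lies in $A$.

Only unmarked links are offered to Cut. Thus Lemma 2 applies to $\mathrm{Cut}(R;\dots)$ with $B=A$. It applies to $\mathrm{Cut}(\{v\};\dots)$ with $B$ consisting of $v$ and its current neighbours in $A$. So the graph stays admissible.

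Every link deleted during the iteration has an end that then leaves $A$. A node leaving $A$ is outside $R\cup U$ and has no remaining link into $R$. This restores the claims about $A$. Each iteration shrinks $A$ or $R$, so the loop ends. □

Lemma 4 recognizes a necessary link without any test.

**Lemma 4** *Let $yw$ and $wz$ be distinct necessary links. Suppose that $y$ and $z$ are also joined by a path of necessary links whose inner nodes are different from $w$ and not adjacent to $w$. Then $yz$ is a necessary link.*

Proof:

Suppose that an admissible subgraph lacks $yz$. In that subgraph, take a shortest path from $y$ to $z$ among the nodes of the given path. It has at least two links. Together with $w$ it forms a chordless cycle of length at least four, a contradiction. □

Proposition 5 is the central step. It shows that each call settles all the links assigned to it.

**Proposition 5** *Suppose that Refine$(K,L,U)$ is called with $G$ admissible, and that the following conditions hold.*

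- *(C1) $K$ is complete, $L$ and $U$ are disjoint subsets of $K$, and all links between $U$ and $L$ are necessary.*
- *(C2) Every link between $K$ and $L$ whose ends have a common neighbour outside $K$ is necessary.*
- *(C3) Any two nodes of $K\setminus L$ are joined by a path of necessary links whose inner nodes, if any, lie outside $K$ and have no neighbour in $L$.*

*Then the call ends, keeps $G$ admissible, and deletes only links between $K$ and $L$. All remaining links between $K$ and $L$ are then necessary. Moreover, every recursive call satisfies (C1)–(C3).*

Proof:

We use induction on $|K\setminus U|$. Proposition 3 applies to the first loop. Let $(K_i,L_i,U_i)$, $i=1,\dots,t$, be the triples in the order in which they are pushed, and let $v_i$ be the node that adopts $L_i$. Since $K_i\subseteq K$ and $v_i\in K_i\setminus U$, we have $|K_i\setminus U_i|<|K\setminus U|$.

Every node of $L$ leaves $R$ exactly once, either as a root or as a member of some $L_i$. Just before a root leaves $R$, we have $A\setminus R=U$. Just before $L_i$ leaves $R$, we have $A\setminus R=K_i\setminus L_i$. Proposition 3 also gives the following.

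(∗) If $w\in L$ is adjacent to $z\in K$ after the first loop, then $z$ was in $A$ when $w$ left $R$.

The triples are popped in the order $t,\dots,1$. We verify (C1)–(C3) for triple $i$ when it is popped. We may assume that they held for every $j>i$, so that the induction hypothesis applies to those calls.

*Condition (C1).* The set $K_i$ is complete when it is pushed. Every link deleted between then and its popping has an end that was still in $R$ at the push. So $K_i$ is still complete.

Consider a link $v_iy$ with $y\in L_i$. If it is marked, it is necessary by (C2). Otherwise a Cut stopped just before $y$, so deleting this one further link would have given a chordal graph with $D>\epsilon$. By (F3), no subgraph of that graph is admissible, and the link is again necessary. The links between $U$ and $L_i$ are necessary by assumption.

*Condition (C3).* Consider the moment just before $v_i$ is expanded, and put $E=K\setminus A$. The nodes of $E$ lie outside $K_i$ and have no neighbour in $L_i$. Let $y,z$ be distinct nodes of $A\setminus R=K_i\setminus L_i$.

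Starting from $y$, pass repeatedly from a node to the node that adopted it in the present loop. The chain ends at a root or at a node of $K\setminus L$, which we call the *origin* of $y$. The links of the chain are necessary, as just shown. All its nodes except $y$ have already been expanded, so they lie in $E$. The same holds for $z$.

If the two origins coincide, the chains already join $y$ to $z$. If they are distinct nodes of $K\setminus L$, join them by the path given by (C3).

In the remaining case a root has been chosen. From the first root onward, $A\setminus L=U$, and every node of $(A\cap L)\setminus R$ has the latest root as its origin. So one origin is that root and the other lies in $U$. By (C1) they are joined by a necessary link.

In each case we obtain a walk of necessary links from $y$ to $z$. Its inner nodes lie outside $K_i$ and have no neighbour in $L_i$. The walk contains the required path.

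*Condition (C2).* Let $y\in L_i$ and $z\in K_i$ be distinct nodes with a common neighbour $w\notin K_i$. If $w\notin K$, then $yz$ is necessary by (C2) for the present call.

Suppose that $w\in K$. Being adjacent to $y$, it was in $A$ when $L_i$ left $R$, by (∗). Since $w\notin K_i$, it remained in $R$ and left later. By (∗) again, both $y$ and $z$ were in $A\setminus R$ just before $w$ left. As $y\notin U$, the node $w$ is not a root. Hence $w\in L_j$ and $y,z\in K_j\setminus L_j$ for some $j>i$.

The call for triple $j$ has finished, so $yw$ and $wz$ are necessary. Condition (C3) for triple $j$ supplies the path required by Lemma 4. Therefore $yz$ is necessary.

Thus the induction hypothesis applies to all the recursive calls. They end, keep $G$ admissible, and delete only links between $K$ and $L$.

Finally, let $wz$ be a remaining link with $w\in L$ and $z\in K$. If both ends are in $L$, name them so that $z$ did not leave $R$ later than $w$. If $w$ is a root, then $z\in U$ by (∗), and (C1) shows that $wz$ is necessary. Otherwise $w\in L_j$ for some $j$, and $z\in K_j$ by (∗). Then $wz$ is necessary by the conclusion for triple $j$. □

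Proposition 6 charges the work to the links of the output. We read $m\log(n^2/m)$ as 0 when $m=0$.

**Proposition 6** *If Algorithm 1 returns a graph with $m$ links, it makes $O(n+m\log(n^2/m))$ tests.*

Proof:

The call Refine$(N,N,\emptyset)$ satisfies (C1)–(C3) trivially, so Proposition 5 applies throughout.

Fix a node $y$. The calls whose set $L$ contains $y$ form a chain, because the sets $L_i$ of one call are disjoint. Once $v$ adopts $y$, it belongs to $U$ in all later calls of the chain and is never expanded in them. So $v$ adopts $y$ at most once. The link $vy$ is then necessary and appears in the output. There are therefore at most $2m$ adoptions, and the sum of $|L|$ over all calls is at most $n+2m$.

It follows that there are at most $n+2m$ roots, and at most $n+2m$ expansions of a node belonging to the current $L$. Every other expansion adopts at least one node. Indeed, either the expanded node has a marked link into $R$, or it is $x_{j+1}$, whose links into $R$ cannot all be deleted. So there are $O(n+m)$ expansions in all.

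Call a Cut *full* if it returns $j=p$, and *short* otherwise. A full Cut makes at most one test. It either ends an expansion or is followed by the choice of a root. Full Cuts therefore make $O(n+m)$ tests.

A short Cut inside Expand causes the next node of the list to be adopted. A short Cut outside Expand is followed by an expansion that adopts a node. So there are at most $4m$ short Cuts.

A short Cut returning $j$ makes $O(\log(j+2))$ tests and deletes at least $j$ links. The returned values thus sum to less than $n^2/2$. For $m\ge1$, concavity of the logarithm bounds the number of these tests by a constant times

$$4m\log\Bigl(2+\frac{n^2}{8m}\Bigr)=O\bigl(m\log(n^2/m)\bigr).\qquad\square$$

We can now state the main result.

**Theorem 7** *Let $M$ be any probabilistic model over $n$ variables, and let $\epsilon\ge0$. Algorithm 1 returns a Markov network $(G,P)$ with the following properties.*

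1. *$KL(P_M\|P)\le\epsilon$, whereas $D(G')>\epsilon$ for every proper chordal subgraph $G'$ of $G$.*
2. *If $\epsilon=0$, then $G$ is a minimal chordal I-map of $M$ and $P=P_M$.*
3. *If $G$ has $m$ links, it is found with $O(n+m\log(n^2/m))$ entropy evaluations and $O(n^3)$ other operations. For $\epsilon=0$, the same number of independence tests can be used instead of entropies.*

Proof:

By Proposition 5, the final graph is admissible and all its links are necessary. This is part 1, and part 2 follows from (F1).

By Lemma 2, each test compares one conditional mutual information with $\epsilon-D(G)$. For $\epsilon=0$ this is an independence test. Proposition 6 bounds the number of tests.

For the other operations, maintain the number of common neighbours of every pair, at a cost of $O(n)$ per deleted link. A link between $K$ and $L$ is marked iff this number exceeds $|K|-2$, so marking costs $O(n|L|)$ per call. Maintaining each node's number of marked links into $R$ costs the same. Each test and each iteration needs $O(n)$ further operations, and there are $O(n^2)$ of them. □

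For a strictly positive PM there is an I-map contained in all others [16, Chapter 3]. This gives an extension of the result of [20] on singly connected models, where the cost was $O(n^3)$.

**Corollary 8** *If $P_M$ is strictly positive and its minimal I-map is chordal, Algorithm 1 with $\epsilon=0$ returns that graph. If the graph is singly connected, $O(n\log n)$ entropies are evaluated.*

## 5 Limits on Learning a Minimal I-map

In this section $\epsilon=0$. We consider deterministic algorithms that are correct for every PM and see it only through entropies or independence tests.

Large sets cannot be avoided. Independent fair bits and uniformly distributed bits of even parity have the same marginals on all proper subsets of $N$. The empty graph is the only minimal I-map of the first model, and it is not an I-map of the second. So some query must involve all the variables. Such a query need not be expensive: if $M$ is the empirical distribution of a data table, any entropy is obtained by sorting the rows.

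Our lower bounds use *shared-bit models*. Give every pair $e$ of variables an independent bit of entropy $\alpha_e\in[0,1]$, and let each variable be the tuple of the bits of its pairs. Then

$$H(X)=\sum_{e\cap X\ne\emptyset}\alpha_e.$$

If $X,Y,Z$ partition $N$, then $I(X;Y|Z)$ is the sum of $\alpha_e$ over the pairs joining $X$ to $Y$. Hence the I-maps are exactly the graphs containing every $e$ with $\alpha_e>0$.

Proposition 9 shows how little room there is in the count of Theorem 7.

**Proposition 9** *Let $8\le m\le\binom n2$. Among PMs whose unique minimal chordal I-map has at most $m$ links, finding that graph requires in the worst case*

1. *at least $m/3$ queries, if the queries are entropy evaluations;*
2. *at least $\frac12\lfloor m/8\rfloor\log_2(n^2/m)$ queries, if they are independence tests.*

Proof:

For part 1, take the largest $w$ with $\binom w2\le m$, so that $\binom w2\ge m/3$. Put $\alpha_e=1/2$ for the pairs within a fixed set of $w$ variables, and $\alpha_e=0$ elsewhere. The algorithm must return exactly those pairs.

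Each entropy is linear in $\alpha$. If fewer than $\binom w2$ are evaluated, some nonzero vector $\beta$ supported on those pairs changes none of the answers. Scale $\beta$ so that a coordinate of largest absolute value is $\beta_e=-1/2$. Then $\alpha+\beta$ defines a model on which the algorithm returns the same graph. Deleting $e$ from that graph leaves a chordal I-map, so the output is not minimal.

For part 2, every chordal graph is the unique minimal I-map of a shared-bit model, so it suffices to count chordal graphs. Make a set of $w=\lfloor\sqrt m\rfloor$ nodes complete. Add any $s=\lfloor m/8\rfloor$ of the $w(n-w)\ge n\sqrt m/8$ links between this set and its complement. The graph is chordal and has at most $m$ links. There are at least $(n/\sqrt m)^s$ such graphs, and each test has two outcomes. □

Proposition 10 explains why Theorem 7 takes minimality among chordal graphs.

**Proposition 10** *Let $n=2r\ge4$. Finding an I-map that is minimal among all undirected graphs requires $2^r-2$ entropy evaluations in the worst case.*

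Proof:

Let $\Gamma$ consist of two complete sets $\{a_1,\dots,a_r\}$ and $\{b_1,\dots,b_r\}$ and the links $a_ib_i$. Take a prime $p>(r+1)^2$ and nonzero $c_1,\dots,c_r\in\mathbb F_p$. Let $\xi$ be uniform on $\mathbb F_p^r$, and put $\sigma=\sum_i\xi_i$.

Each variable of the model $M_c$ has two parts. The first parts come from the shared-bit model with fair bits on the links of $\Gamma$ and constant bits elsewhere, independently of $\xi$. They force every I-map to contain $\Gamma$. The second part is $\xi_i$ for $a_i$, and $\xi_i+c_i\sigma$ for $b_i$.

The second parts contribute to $H(X)$ the rank of their linear forms times $\log p$. Suppose that $X$ meets $j$ of the pairs $\{a_i,b_i\}$.

- If $X$ contains a whole pair, the forms span $\sigma$ and the $j$ corresponding $\xi_i$. The rank is $\min(j+1,r)$.
- If $X$ contains no whole pair and $j<r$, then $\sigma$ is linearly independent of those $\xi_i$. The rank is $j$.
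- Otherwise $X$ is a set $S_T=\{b_i:i\in T\}\cup\{a_i:i\notin T\}$. The forms have determinant $1+\sum_{i\in T}c_i$. The rank is $r-1$ if this vanishes, and $r$ otherwise.

First take all $c_i=1$. Then every $S_T$ determines $\xi$. A set whose removal disconnects $\Gamma$ meets every pair, so it contains some $S_T$. Hence $\Gamma$ is an I-map, and the algorithm must return it.

Suppose that this run does not evaluate $H(S_T)$ for some nonempty proper $T\subset\{1,\dots,r\}$. Put $c_i=-|T|$ for one $i\in T$, put $c_i=1$ on the rest of $T$, and put $c_i=r$ outside $T$. Then $T$ is the only index set with sum $-1$ in $\mathbb F_p$. So $H(S_T)$ is the only entropy that changes, and the algorithm still returns $\Gamma$.

But $S_T$ separates $\{a_i:i\in T\}$ from $\{b_i:i\notin T\}$ in $\Gamma$. Their conditional mutual information is now $(r+r-r-(r-1))\log p>0$, so $\Gamma$ is not an I-map. All $2^r-2$ of these sets must therefore be queried. □

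## 6 Learning an I-map by Single Links

The parity example shows that small marginals of $M$ cannot certify an I-map. Small marginals of a slightly reweighted model can.

Give each variable $v$ an additional bit $r_v$, and regard $(x_v,r_v)$ as one variable. Fix any $\eta>0$. For all nodes $v$ and pairs $uv$, draw tables $\lambda_v(x_v,r_v)$ and $\mu_{uv}(r_u,r_v)$ with independent entries uniform on $[1,1+\eta]$. For a graph $G$, let $M^G$ be the model with distribution proportional to

$$P_M(x)\prod_v\lambda_v(x_v,r_v)\prod_{uv\in G}\mu_{uv}(r_u,r_v).$$

The *perturbed search* is the single-link search in which each round is scored in $M^G$, where $G$ is the graph at the start of the round. It stops when no link lowers the entropy, and returns $G$ with the projected distribution of $M$. It reads marginals only on the cliques of candidate graphs, and its gains tend to the original ones as $\eta\to0$.

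**Theorem 11** *For every PM $M$, with probability one, the perturbed search stops exactly when $G$ first becomes an I-map of $M$. It therefore returns an I-map with $P=P_M$.*

Proof:

By (F2), the gain of a candidate link $ab$ is $I(a;b|S)$ in $M^G$, where $S$ is the set of common neighbours of $a$ and $b$. Since $G+ab$ is chordal, $S$ separates $a$ from $b$ in $G$. If $G$ is an I-map, then $P_M$ and all the weights factor across this separation, so the gain is zero.

Suppose that $G$ is not an I-map. Then $I(X;Y|Z)>0$ in $M$ for some $Z$ separating $X$ from $Y$. By the chain rule, $I(u;v|Z')>0$ for some $u\in X$, $v\in Y$ and $Z\subseteq Z'\subseteq N\setminus\{u,v\}$. Choose a configuration $z$ of $Z'$ and values $\alpha,\beta$ such that the events $x_u=\alpha$ and $x_v=\beta$ are dependent given $z$.

Let $S\subseteq Z$ be a minimal set separating $u$ from $v$. By (F4), their components in $G-S$ contain nodes $a$ and $b$ adjacent to all of $S$. The common neighbours of $a$ and $b$ are exactly $S$. Every cycle through $ab$ meets $S$, so $G+ab$ is chordal.

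Consider in $M^G$ the event that $S$ takes the values in $z$ and its additional bits are 0. Let $\Delta$ be the determinant of the unnormalized $2\times2$ table of $(r_a,r_b)$ on this event. It is a polynomial in the weights, and $ab$ has positive gain whenever $\Delta\ne0$.

To see that $\Delta$ is not the zero polynomial, substitute weights 0 and 1 as follows.

- For $w\in Z'$, let $\lambda_w$ enforce $x_w=z_w$.
- Let $\lambda_u$ enforce that $r_u$ indicates $x_u=\alpha$, and let $\lambda_v$ enforce that $r_v$ indicates $x_v=\beta$.
- Let $\mu$ enforce equal bits along a path from $u$ to $a$ and a path from $v$ to $b$, both in $G-S$.
- Let all other weights be 1.

The table becomes a positive multiple of the table of the two dependent events, so its determinant is nonzero. Thus $\Delta\ne0$ with probability one. There are finitely many graphs, so this holds for all of them at once. □

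The result can be made minimal by deleting links for as long as (F2) allows a deletion at no cost. This suffices by (F3), and it reads $M$ only within the cliques of $G$. Theorem 11 assumes exact marginals and a zero threshold. The gains may be exponentially small, and we claim no sample bound.

## 7 Related Work

**Comparison with Xiang, Wong and Cercone**

The problem, the entropy score and the single-link search come from [20]. The failure on pseudo-independent models is due to [21], and [22] responds by looking several links ahead. Theorems 7 and 11 each recover the conclusion of [20] for all PMs. The first changes the search, and the second changes the model on which it is scored.

**Comparison with other greedy searches**

Auvray and Wehenkel [1] prove that adding and deleting single links reaches a minimal chordal I-map when the model has an undirected perfect map. They also give a counterexample with a hidden variable. Chickering and Meek [5] treat Bayesian networks under the composition property. Our results need neither hypothesis.

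**Comparison with backward selection**

Backward selection among chordal graphs goes back to Wermuth [19]. If a rejected deletion is never retried, as in coherent selection [7], then (F2) and (F3) give a minimal graph after at most $\binom n2$ tests. Every absent link costs a test of its own. Theorem 7 has the same order in the dense case, and reduces the count to $O(n\log n)$ when the output has $O(n)$ links.

**Comparison with minimal triangulation**

For a strictly positive PM and $\epsilon=0$, one can find the unique minimal I-map by group testing and then triangulate it. That route fails in the presence of zeros, as the example of Section 3 shows. It also fails for $\epsilon>0$, where the choices made for different links interact. These are the cases in which Theorem 7 is new. The layering in Refine is inspired by the triangulation algorithms of Ohtsuki [14] and of Rose, Tarjan and Lueker [17], which are given a graph as input.

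**Comparison with learning under a width bound**

Narasimhan and Bilmes [13] learn strongly connected models of treewidth $k$ with $O(n^{k+5})$ information queries on large sets. Chechetka and Guestrin [4] use small sets under a similar assumption. These methods control the width, which ours does not: a minimal graph need not have the least width or the fewest links. Korhonen, Fomin and Parviainen [10] show that, even for faithful models of treewidth $k$, tests with conditioning sets of bounded size may have to number $n^{\Omega(k)}$.

**Comparison with query lower bounds**

The kernel argument of Proposition 9 follows a method used for cut queries [9]. The linear forms in Proposition 10 represent spike matroids, of the kind used in Seymour's oracle lower bounds [18]. We do not know whether the logarithmic factor in Theorem 7 is needed when numerical entropies are available.

**Comparison with skewing**

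Reweighting data to expose parity-like dependence is due to Page and Ray [15]. Lantz, Ray and Page [11] applied it to learning Bayesian networks. Random weights on single variables also appear in smoothed analysis [3]. Theorem 11 adds auxiliary bits coupled along the current graph. These carry a distant dependence to a pair of nodes that can be linked without destroying chordality.

## References

[1] V. Auvray and L. Wehenkel. Learning inclusion-optimal chordal graphs. In *Proc. UAI*, 2008.

[2] J.L. Bentley and A.C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5, 1976.

[3] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

[4] A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *Proc. NIPS*, 2007.

[5] D.M. Chickering and C. Meek. Finding optimal Bayesian networks. In *Proc. UAI*, 2002.

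[6] A. Deshpande, M. Garofalakis, and M.I. Jordan. Efficient stepwise selection in decomposable models. In *Proc. UAI*, 2001.

[7] D. Edwards. *Introduction to Graphical Modelling*. Springer, second edition, 2000.

[8] M.C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[9] A. Graur, T. Pollner, V. Ramaswamy, and S.M. Weinberg. New query lower bounds for submodular function minimization. In *Proc. ITCS*, 2020.

[10] T. Korhonen, F.V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *Proc. AISTATS*, 2024.

[11] E. Lantz, S. Ray, and D. Page. Learning Bayesian network structure from correlation-immune data. In *Proc. UAI*, 2007.

[12] S.L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[13] M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *Proc. UAI*, 2004.

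[14] T. Ohtsuki. A fast algorithm for finding an optimal ordering for vertex elimination on a graph. *SIAM Journal on Computing*, 5, 1976.

[15] D. Page and S. Ray. Skewing: an efficient alternative to lookahead for decision tree induction. In *Proc. IJCAI*, 2003.

[16] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[17] D.J. Rose, R.E. Tarjan, and G.S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5, 1976.

[18] P.D. Seymour. Recognizing graphic matroids. *Combinatorica*, 1, 1981.

[19] N. Wermuth. Model search among multiplicative models. *Biometrics*, 32, 1976.

[20] Y. Xiang and S.K.M. Wong. Learning conditional independence relations from a probabilistic model. University of Regina, 1994.

[21] Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. UAI*, 1996.

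[22] Y. Xiang, S.K.M. Wong, and N. Cercone. A "microscopic" study of minimum entropy search in learning decomposable Markov networks. *Machine Learning*, 26, 1997.
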